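# The Limit of Sparse Monomial Relaxations for Linear Multiplicative Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The output-space algorithm of Zhang, Gao, Liu and Huang bounds a product of $p$ positive factors using auxiliary monomials and inequalities with four terms. We determine how strong a relaxation of this kind can be. Fix $R>1$, allow a variable for every monomial, and impose every inequality with at most $k$ terms that is valid on $[1,R]^p$. Consider points whose coordinates lie in a fixed compact subinterval of $(1,R)$. For $3\le k\le p^{o(1)}$, the resulting lower bound on the product is $\exp(p^{\gamma+o(1)})$, where $\gamma=\ln 2/\ln(R+1)<1$. The convex envelope is $\exp(\Theta(p))$. Consequently, rectangular branching on the factors with these relaxations needs $2^{p-o(p)}$ boxes on an instance that one logarithmic relaxation solves.

**Keywords:** global optimization; linear multiplicative programming; branch-and-bound; sparse relaxation; lower bound

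## 1. Introduction

This paper concerns lower bounds for the linear multiplicative program

$$(LMP):\quad \min\ \prod_{j=1}^p(c_j^Tx+d_j)\quad \text{s.t.}\quad Ax\le b,$$

whose factors are positive on a bounded feasible set. The problem is NP-hard [1] and is often solved by branching on the outputs $y_j=c_j^Tx+d_j$ [2–4]. Zhang, Gao, Liu and Huang [4] add $p-1$ partial products as variables. They relax each multiplication by one affine inequality, obtained from a tangent and a secant of the square function.

There are many ways to strengthen this relaxation. One can use both McCormick inequalities [5], combine all groupings of the factors, use trilinear hulls, or multiply bound constraints as in the reformulation-linearization technique (RLT) [6]. In each case the variables are monomials and each inequality has few terms. We ask what all such improvements can achieve together.

Recursive McCormick relaxation gives the convex hull of a product when the lower bounds are zero [7] or the intervals are symmetric about zero [8]. Luedtke, Namazifar and Linderoth [8] showed that on other boxes it can be arbitrarily weaker than the hull. Theirs is the closest earlier result. Speakman and Lee [9] compared the groupings of three factors, and Khajavirad [10] and Schutte and Walter [11] determined the joint strength of recursive linearizations for binary variables. Our model is the pattern relaxation of Averkov, Peters and Sager [12], with all patterns of a given size. Sums of sparse nonnegative polynomials in one variable are studied in [13], and sparse inequalities for polytopes in [14]. We know of no earlier estimate for a product that covers all monomials and all sparse inequalities.

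For a fixed box ratio $R>1$ and $\gamma=\ln2/\ln(R+1)$, we prove the following. In (a) and (b), the coordinates stay bounded away from $1$ and $R$.

(a) Tangents and secants of squares, applied to exponentially many monomials, give the bound $\exp(\Omega(p^\gamma))$. These inequalities have three terms.

(b) All inequalities with $k$ terms, in monomials of any degree, give at most $\exp(O((k\ln p)^{9(1-\gamma)}p^\gamma))$. Thus the exponent $\gamma$ is optimal for $k\le p^{o(1)}$.

(c) With only square-free monomials and fixed $k$, the bound at the centre of the box is at most polynomial in $p$.

(d) For $k=o(p^{1/9}/\ln p)$, branching on the factors with these relaxations needs $2^{p-o(p)}$ boxes on an explicit instance.

Section 2 defines the relaxations and proves (a) and (c). Section 3 proves the main result (b). Section 4 gives the example for (d), and Section 5 concludes.

## 2. Sparse Monomial Relaxations for (LMP)

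### 2.1. The Strongest Relaxation with $k$ Terms

Let $Y=[1,R]^p$. Monomials $y^\alpha$ have exponents $\alpha\in\mathbb N^p$, where $0\in\mathbb N$. A constant counts as a term.

A linear functional $\mathcal L$ on $\mathbb R[y]$ is *$k$-admissible* on $Y$ if $\mathcal L(1)=1$ and $\mathcal L(q)\ge0$ for every $q$ that has at most $k$ terms and is nonnegative on $Y$. For $v\in Y$, put

$$V_k(v)=\inf\{\mathcal L(y_1\cdots y_p):\ \mathcal L\text{ is $k$-admissible},\ \mathcal L(y_j)=v_j\text{ for all }j\}.$$

Here $\mathcal L(y^\alpha)$ is the value of the variable that replaces $y^\alpha$. Hence any relaxation in monomial variables whose inequalities are valid on $Y$ and have at most $k$ terms has value at most $V_k(v)$ at $v$. The estimators of [4,5] have $k=4$, and trilinear hulls have $k=5$. A product of $s$ bound constraints on monomials has at most $2^s$ terms.

For comparison, concavity of the logarithm gives

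$$y_1\cdots y_p\ \ge\ R^{\sum_j(y_j-1)/(R-1)}\qquad(y\in Y).\tag{1}$$

The right side is convex. So the convex envelope is $\exp(\Theta(p))$ on $[r,R]^p$ for each fixed $r\in(1,R]$.

### 2.2. A Relaxation from Tangents and Secants

**Theorem 1.** *If $1<r\le R$, $p\ge2$, $k\ge3$ and $v\in[r,R]^p$, then $\ln V_k(v)\ge\dfrac{\ln r}{e(R+1)}\,p^\gamma$.*

**Proof of Theorem 1.** Let $\mathcal L$ be admissible with $\mathcal L(y_j)=v_j$. Put $\lambda=1/(R+1)$ and $y_T=\prod_{j\in T}y_j$. On $Y$,

$$y_j-(1-\lambda)-\lambda y_j^2=\lambda(y_j-1)(R-y_j)\ge0.$$

This inequality still has three terms after multiplication by a monomial. Applying it to the factors of $y_T$ one at a time gives $\mathcal L(y_T)\ge\mathbb E\,\mathcal L(y_{T'}^2)$, where $T'$ keeps each element of $T$ independently with probability $\lambda$.

The inequalities $(y_{T'}-s)^2\ge0$ give $\mathcal L(y_{T'}^2)\ge\mathcal L(y_{T'})^2$. Also $\mathcal L(y_T)\ge1$. By Jensen's inequality, $h(T)=\ln\mathcal L(y_T)\ge0$ therefore satisfies $h(T)\ge2\,\mathbb E\,h(T')$.

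Start from the full set and iterate $s=\lceil\log_{R+1}p\rceil$ times. The final set is a singleton with probability $p\lambda^s(1-\lambda^s)^{p-1}\ge\lambda/e$. On singletons $h\ge\ln r$, and $2^s\ge p^\gamma$. □

### 2.3. Square-Free Monomials

The squares in this proof are essential. Define $V_k^{\rm sf}$ like $V_k$, but test only multilinear polynomials $q$.

**Theorem 2.** *At the centre $v$ of $Y$, $V_k^{\rm sf}(v)\le(1+(R-1)p/2)^{2^k}$.*

**Proof of Theorem 2.** Put $z_j=(y_j-1)/(R-1)$ and $s=2^k$. We use hypergeometric moments, as in Grigoriev's knapsack functional [15]. Set $\mathcal L(z_S)=\prod_{0\le i<|S|}\frac{s-i}{2s-i}$ if $|S|\le s$, and $\mathcal L(z_S)=0$ otherwise.

For disjoint $S,T$ with $|T|\le s$, we have $\mathcal L(z_S\prod_{j\in T}(1-z_j))\ge0$. Indeed, the value is zero if $|S|>s$. Otherwise it is the probability that a uniform $s$-subset of a $2s$-set contains $|S|$ given elements and avoids $|T|$ others.

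Let $q\ge0$ be multilinear with at most $k$ terms. Group the variables according to the terms in which they occur. There are at most $s$ groups, and $q$ is multilinear in the group products. By interpolation at the endpoints, $q$ is a nonnegative combination of products having one factor $w-1$ or $R^n-w$ for each group product $w=y_{j_1}\cdots y_{j_n}$.

The factor $w-1$ has nonnegative coefficients in $z$, and

$$R^n-w=\sum_{i=1}^n y_{j_1}\cdots y_{j_{i-1}}(R-y_{j_i})R^{n-i}.$$

So each group contributes at most one factor $1-z_j$, and $\mathcal L(q)\ge0$. Finally, $\mathcal L(z_j)=1/2$ and $\mathcal L(y_1\cdots y_p)\le\sum_{i\le s}((R-1)p/2)^i$. □

## 3. Analysis of the Strength of the Relaxations

We now construct an admissible functional whose value on the product nearly matches Theorem 1. Near any given monomial, it resembles a multiple of a product measure on the vertices of $Y$. The bias of that measure decreases slowly as the monomial grows.

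To prove admissibility, we divide the terms of a nonnegative sparse polynomial into clusters. On each cluster the functional is close to an integral (Lemma 5). Each cluster of significant size is positive on most of its mass (Lemma 6).

### 3.1. Parameters and a Supporting Inequality

Fix $\theta_*\in(0,1)$. Positive constants $c,C,C_0,\dots$ depend only on $R$ and $\theta_*$, and $c,C$ may change between occurrences. Put

$$\ell=\ln p,\qquad\delta=1/\ell,\qquad L=k^3\ell^3,\qquad D=kL,\qquad N=(k\ell)^9.$$

Until Theorem 3, we assume that $p$ is sufficiently large and $N\le p$. All estimates are uniform in $k$.

For $a\ge0$ and $\theta>0$, define

$$\rho(a)=R^a-1,\quad f(a,\theta)=\ln(1+\theta\rho(a)),\quad m(a,\theta)=\frac{\theta\rho(a)}{1+\theta\rho(a)},\quad\pi(a,\theta)=\theta+(1-\theta)m(a,\theta).$$

The function $f$ is convex in $\ln\theta$ with derivative $m$. Also $\partial_af=\pi\ln R$ and $f\ge m$.

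Write the vertices of $Y$ as $y_j=R^{z_j}$, with $z\in\{0,1\}^p$. For $\theta\le\theta_*$, let $P_{\alpha,\theta}$ be the product law with $\Pr(z_j=1)=\pi(\alpha_j,\theta)$. Then

$$P_{\alpha,\theta}=y^\alpha e^{-\sum_jf(\alpha_j,\theta)}P_{0,\theta}.$$

We use the same symbols for marginal laws. The odds of $\pi(a,\theta)$ are $R^a\theta/(1-\theta)$. Hence the values $\pi,\pi'$ at distinct integers $a,a'$ satisfy

$$|\pi-\pi'|\ge c\,\pi(1-\pi),\qquad\sqrt{\pi\pi'}+\sqrt{(1-\pi)(1-\pi')}\le e^{-c|\pi-\pi'|}.\tag{2}$$

For the second inequality, note that the square of its left side is $1-(\sqrt{\pi(1-\pi')}-\sqrt{\pi'(1-\pi)})^2$.

Let $\kappa_0=\gamma/(1-\gamma)=\ln2/\ln\frac{R+1}2$ and $\kappa=\kappa_0+C_0\delta\le2\kappa_0$. The constants $C_0$ and $B$ are chosen in Lemma 1. For $0<\theta\le\theta_*$, define

$$W(\theta)=(\theta_*/\theta)^\kappa e^{B(\theta_*-\theta)},\qquad I(\theta)=\int_\theta^{\theta_*}W(u)\frac{du}u,$$

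$$M(\theta)=N(W(\theta)-1),\qquad H(\theta)=N\big(I(\theta)+\ln(\theta/\theta_*)\big).$$

Set $I(\theta)=0$ for $\theta>\theta_*$.

For $\theta,\theta'\in(0,\theta_*]$, write $t=\ln(\theta'/\theta)$ and $K=K(\theta,\theta')=(I(\theta')-I(\theta))/W(\theta)$. As a function of $t$, $K$ is convex, has value $0$ and slope $-1$ at zero, and has second derivative at least $c$ for $|t|\le1$. Thus

$$K+t\ge c\min\{1,t^2\},\qquad H(\theta')-H(\theta)=M(\theta)K+N(K+t).\tag{3}$$

**Lemma 1.** *The constants $B,C_0$ can be chosen so that, for $0<\theta\le\theta_*$:*

*(a) $1-\theta-\dfrac1{(R-1)(\kappa+B\theta)}\ge c$;*

*(b) if $f(2,\theta)=(2+\delta)f(1,\tilde\theta)$, then $I(\theta)\ge(2+\delta)I(\tilde\theta)$.*

**Proof of Lemma 1.** (a) We have $(R-1)\kappa_0\ge2\ln2$, which settles $\theta\le1/8$. A large $B$ settles $\theta\ge1/8$.

(b) The ratio

$$g(\theta,\delta)=\frac{\tilde\theta}\theta=\frac{(1+\theta(R^2-1))^{1/(2+\delta)}-1}{(R-1)\theta}$$

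extends smoothly to $[0,\theta_*]\times[0,1]$. It satisfies $g(\theta,0)>1$ and $g(0,0)=(R+1)/2$. For small $\delta$, therefore, $g\ge1+c_1$ and $\ln g\ge\ln\frac{R+1}2-C_1(\theta+\delta)$, with constants independent of $B,C_0$. For large $B,C_0$ this gives

$$\kappa\ln g+B(\tilde\theta-\theta)\ge\ln2+C_0\delta\ln\tfrac{R+1}2-2\kappa_0C_1(\theta+\delta)+Bc_1\theta\ge\ln(2+\delta).$$

If $\tilde\theta\ge\theta_*$, the claim is trivial. Otherwise $W(s\theta)\ge(2+\delta)W(s\tilde\theta)$ for $1\le s\le\theta_*/\tilde\theta$. Integrate against $ds/s$. □

Part (b) is where the value of $\gamma$ is forced.

**Lemma 2.** *For $a\in\mathbb N$ and $\theta\in(0,\theta_*]$, there is $\sigma=\sigma(a,\theta)\in[0,1]$ such that, for all $a'\in\mathbb N$ and $\theta'\in(0,\theta_*]$,*

$$S:=f(a',\theta')-f(a,\theta)+m(a,\theta)K(\theta,\theta')-\sigma(a'-a)\ln R\ \ge0.$$

*If $1/2\le\theta'/\theta\le2$, then $S\ge c\delta\,|m(a',\theta)-m(a,\theta)|$.*

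**Proof of Lemma 2.** For $a=0$, take $\sigma=0$ and use $f\ge m$. Let $a\ge1$, put $m_0=m(a,\theta)$ and $\lambda=m_0/W(\theta)$, and define for real $s\ge0$

$$\varphi(s)=\min_{u>0}\,[f(s,u)+\lambda I(u)].$$

There is a unique minimizer $u(s)$ in $(0,\theta_*]$. It is nonincreasing in $s$, and $u(a)=\theta$. The number $\mu(s)=m(s,u(s))$ satisfies $\mu(s)\le\lambda W(u(s))$, with equality unless $u(s)=\theta_*$. Put $w=\mu(1-\mu)$. By the envelope theorem,

$$\varphi'=[\mu+(1-\mu)u]\ln R\in[0,\ln R].$$

Let $s\ge1$. Where $u<\theta_*$, differentiating $\mu=\lambda W(u)$ and $\mu/(1-\mu)=u\rho(s)$ gives

$$\frac{\mu'}w=\frac{(\ln\rho)'}{1+(1-\mu)/(\kappa+Bu)},\qquad\frac{\varphi''}{\ln R}=\Big(1-u-\frac1{\rho(s)(\kappa+Bu)}\Big)\mu'.$$

Where $u$ is constantly $\theta_*$, the terms containing $\kappa+Bu$ are absent. So $\mu'/w$ lies between two positive constants, and $w$ varies by a bounded factor on unit intervals in $[1,\infty)$. Lemma 1(a) gives $\varphi''\ge cw$ there, except possibly at one point.

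Moreover, $\varphi(0)=0$ and $\varphi(1)\ge\mu(1)$, and Lemma 1(b) gives $\varphi(2)\ge(2+\delta)\varphi(1)$. Therefore

$$\varphi(i+1)-2\varphi(i)+\varphi(i-1)\ge c\delta\,w(i)\qquad(i=1,2,\dots).$$

Define $\sigma$ by $2\sigma\ln R=\varphi(a+1)-\varphi(a-1)$. Then

$$S\ge\varphi(a')-\varphi(a)-\sigma(a'-a)\ln R\ge c\delta\sum_iw(i),\tag{4}$$

where $i$ runs over the integers from $a$ to $a'$, excluding $a'$. This proves $S\ge0$.

Suppose $a'<a$. We have $\mu(i)-\mu(i-1)\le Cw(i)$; for $i=1$ this follows from $1-\mu(1)\ge1/R$. So (4) gives $S\ge c\delta m_0(1-\xi)$, where $\xi=\mu(a')/m_0\le(\theta/u(a'))^\kappa$. Also

$$m(a',\theta)\ge\frac\theta{u(a')}\mu(a')\ge m_0\xi^{1+1/\kappa}.$$

Thus $m_0-m(a',\theta)\le(1+1/\kappa)m_0(1-\xi)$, as required.

Suppose $a'>a$. By (4), $S\ge c\delta m_0(1-m_0)$, which suffices if $m_0\ge1/2$. If $m_0<1/2$, subtract from $S$ its nonnegative value at $\theta'/2$. This gives $S\ge\frac14m(a',\theta)-Cm_0$. Together with $S\ge c\delta m_0$, it yields $m(a',\theta)\le CS/\delta$. □

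### 3.2. Construction of the Functional

For $u\ge0$, define the decreasing function $\tau$ by $M(e^{\tau(u)})=u$, and put $\omega_i=\exp\int_0^i\tau(u)\,du$. To apply $\mathcal L$ to a polynomial, restrict it to the vertices of $Y$, expand it multilinearly in $z$, and set

$$\mathcal L\Big(\prod_{j\in T}z_j\Big)=\omega_{|T|}.$$

Fix $\theta\in(0,\theta_*]$ and write $M=M(\theta)$. Since $dH/d\ln\theta=-M$, integration by parts gives

$$\omega_i=e^{H(\theta)}\theta^i\chi(i),\qquad\chi(u):=\exp\int_M^u(\tau(s)-\tau(M))\,ds\in(0,1].\tag{5}$$

**Lemma 3.** *For $u\ge0$ and $n\ge1$,*

$$-\ln\chi(u)\le C\frac{(u-M)^2}{N+M},\qquad|\chi^{(n)}(u)|\le Cn!\,N^{-n/2}.$$

**Proof of Lemma 3.** The defining equation is $\kappa\tau+Be^\tau=\text{const}-\ln(N+u)$. On a complex unit disc with real centre, the derivative of $\tau\mapsto\kappa\tau+Be^\tau$ has real part at least $\kappa$. This map therefore has a holomorphic, $(1/\kappa)$-Lipschitz inverse on the disc of radius $\kappa$ about the image of the centre. So $\tau$ extends holomorphically, with

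$$|\tau(u+\zeta)-\tau(u)|\le\frac{C|\zeta|}{N+u}\qquad(|\zeta|\le c(N+u)).$$

It follows that $-\ln\chi(u)$ is at most the integral of $C|s-u|/(N+s)$ over the interval between $u$ and $M$. The integrand is largest at $s=M$, which proves the first bound.

Put $b=|\tau(u)-\tau(M)|$. Since $\tau$ is monotone and $|\tau'|\le C/N$, we have $\ln\chi(u)\le-cNb^2$. For $|\zeta|\le\sqrt N$, then,

$$\ln|\chi(u+\zeta)|\le-cNb^2+b\sqrt N+C\le C.$$

Cauchy's estimate gives the second bound. □

### 3.3. Clusters of Monomials

For $\alpha\in\mathbb N^p$, let $\theta(\alpha)\in(0,\theta_*]$ be the unique solution of

$$\sum_jm(\alpha_j,\theta)=M(\theta).\tag{6}$$

The left side is at most $p$, so $\theta(\alpha)\ge\theta_0:=\theta_*(2p)^{-1/\kappa_0}$.

Let $a_*$ be the least integer with $m(a_*,\theta_0)\ge1-1/p$. Then $a_*\le C\ell$. Define the truncation $\bar\alpha_j=\min\{\alpha_j,a_*\}$. For $\theta\in[\theta_0,\theta_*]$, truncation changes each $m$ and $\pi$ by at most $1/p$, and

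$$P_{\bar\alpha,\theta}(z_j)\ge\max\{p^{-C},\,(1-1/p)P_{\alpha,\theta}(z_j)\}.\tag{7}$$

The next lemma controls cancellation between terms. It separates the terms using a few coordinates, an idea also used in partial identification [16].

**Lemma 4.** *Let $\theta\in[\theta_0,\theta_*]$ and $J\subseteq\{1,\dots,p\}$. For at most $k$ exponents $\alpha^i$, let $P_i,\bar P_i$ be the marginals of $P_{\alpha^i,\theta},P_{\bar\alpha^i,\theta}$ on $J$. If $\Lambda=\sum_ib_iP_i$ has real coefficients and $\sum_z|\Lambda(z)|=1$, then*

$$|\Lambda(z)|\le p^{Ck^3}\max_i\bar P_i(z)\qquad(z\in\{0,1\}^J).$$

**Proof of Lemma 4.** Fix $z$. All coordinates below belong to $J$. Put $e_{ij}=P_i(z_j)$ and $U_i=\{j:e_{ij}\ge1-1/p\}$. By (2), if $j\notin U_i$ and $e_{hj}\ne e_{ij}$, then $|e_{hj}-e_{ij}|\ge ce_{ij}/p$.

Start with $J_0=\emptyset$. Whenever an ordered pair $(i,h)$ has between $1$ and $k-1$ coordinates $j\notin U_i\cup J_0$ with $e_{hj}\ne e_{ij}$, add them to $J_0$. Each pair is used at most once, so finally $|J_0|\le k^3$.

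Write $h\preceq i$ if $e_{hj}=e_{ij}$ for all $j\notin U_i\cup J_0$. This implies $U_h\subseteq U_i\cup J_0$, so $\preceq$ is a preorder.

Fix $i$. For the indices $h\not\preceq i$, choose distinct coordinates $j_h\notin U_i\cup J_0$ with $e_{hj_h}\ne e_{ij_h}$. Let $J_1$ be their set. The function

$$z'\mapsto\mathbf 1[z'=z\text{ on }U_i\cup J_0]\prod_{h\not\preceq i}\big(\mathbf 1[z'_{j_h}=z_{j_h}]-e_{hj_h}\big)$$

has absolute value at most one. Its $P_h$-mean is zero for $h\not\preceq i$. Integrating it against $\Lambda$ gives

$$\Big|\sum_{h\preceq i}b_h\prod_{j\in U_i\cup J_0}e_{hj}\Big|\le(Cp)^k\prod_{j\in J_1}e_{ij}^{-1}.$$

Multiply by $\prod_{j\notin U_i\cup J_0}e_{ij}$. Using $\prod_{j\in U_i}e_{ij}\ge1/4$ and (7), we obtain

$$\Big|\sum_{h\preceq i}b_hP_h(z)\Big|\le4(Cp)^k\prod_{j\notin J_0\cup J_1}e_{ij}\le p^{Ck^3}\bar P_i(z).$$

List the equivalence classes of $\preceq$ in a compatible order. The sum of $b_hP_h(z)$ over one class is a sum just estimated, minus the sums over some earlier classes. By induction, summing over all classes costs a factor of at most $2^k$. □

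Now fix a polynomial $q$ that is nonnegative on $Y$ and has at most $k$ terms, with exponents $\alpha^i$. Define

$$d_\theta(\alpha,\beta)=\sum_j|m(\alpha_j,\theta)-m(\beta_j,\theta)|,$$

and let $d^J_\theta$ be the sum over $j\in J$. We have

$$d_{\theta'}\le e^{|\ln(\theta'/\theta)|}d_\theta,\qquad\Big|\ln\frac{\theta(\alpha)}{\theta(\beta)}\Big|\le\frac{d_{\theta(\alpha)}(\alpha,\beta)}{\kappa N}.$$

The first holds because each nonzero summand has logarithmic derivative in $[-1,1]$ with respect to $\ln\theta$. The second follows from (6) and $-dM/d\ln\theta\ge\kappa N$.

Join $i$ and $h$ if $d_\theta(\alpha^i,\alpha^h)\le L$ for $\theta=\theta(\alpha^i)$ or $\theta=\theta(\alpha^h)$. Call the connected components *clusters*. Within a cluster, the values $\theta(\alpha^i)$ differ by a factor of at most two.

For each cluster $Q$, choose one of its exponents $\alpha$ and put $\theta=\theta_Q=\theta(\alpha)$ and $m_j=m(\alpha_j,\theta)$. A spanning tree of $Q$ has total $d_\theta$-length at most $2D$, and

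$$d_\theta(\alpha^i,\alpha)\le2D,\qquad d_\theta(\alpha^i,\alpha^h)\ge L/2\qquad(i\in Q,\ h\notin Q).\tag{8}$$

Let $J$ be the set of coordinates on which the exponents in $Q$ are not all equal. On the vertices, the terms in $Q$ sum to $q_Q=\psi(z_J)\prod_{j\notin J}y_j^{\alpha_j}$ for some function $\psi$. Define

$$\|Q\|=e^{H(\theta)}\sum_zP_{0,\theta}(z)|q_Q(z)|.$$

If $\|Q\|=0$, then $q_Q$ vanishes on the vertices and $\mathcal L(q_Q)=0$. Otherwise, let $\nu$ be the probability law on $\{0,1\}^J$ proportional to $|\psi|P_{0,\theta}$. Then

$$e^{H(\theta)}P_{0,\theta}(z)|q_Q(z)|=\|Q\|\,\nu(z_J)\,P_{\alpha,\theta}(z_{J^c}).\tag{9}$$

Put $F_{\beta,\theta}=y^\beta\exp(-H(\theta)-\sum_jf(\beta_j,\theta))$. Lemma 4, (7) and (9) give

$$\nu\le p^{Ck^3}\max_{i\in Q}\bar P_i,\qquad|q_Q|\le p^{Ck^3}\|Q\|\max_{i\in Q}F_{\bar\alpha^i,\theta}.\tag{10}$$

We also need to control $X=\sum_{j\in J}|z_j-m_j|$. Fix $i\in Q$ and write $\pi_{ij}=\pi(\alpha^i_j,\theta)$. For each $j\in J$, some edge of the spanning tree has exactly one endpoint with $j$th exponent $\alpha^i_j$. Hence (2) gives $\sum_{j\in J}\pi_{ij}(1-\pi_{ij})\le CD$.

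Since $\pi-m=\theta(1-m)\le C\pi(1-\pi)$, this and (8) show that $X$ has mean at most $CD$ under $\bar P_i$. Under that law, $X$ is a sum of independent variables in $[0,1]$. Using (10), we get

$$\sum_{j\in J}\theta(1-m_j)\le CD,\qquad\mathbb E_\nu e^{sX}\le\exp(Ce^sD)\quad(s\ge0).\tag{11}$$

**Lemma 5.** *If $\|Q\|>0$, there is $g_Q\in[c,1]$ such that*

$$\mathcal L(q_Q)=\|Q\|\big(g_Q\,[1-2\nu(\psi<0)]+o(1)\big).$$

**Proof of Lemma 5.** Let $\Xi$ be a sum of independent Bernoulli variables with means $m_j$, $j\notin J$, and put $G(u)=\mathbb E\chi(\Xi+u)$. Expand $y_j^{\alpha_j}=1+\rho(\alpha_j)z_j$. For $T\subseteq J$, (5) gives

$$\mathcal L\Big(\prod_{j\in T}z_j\prod_{j\notin J}y_j^{\alpha_j}\Big)=e^{H(\theta)+\sum_{j\notin J}f(\alpha_j,\theta)}\,\theta^{|T|}G(|T|).$$

Let $\Delta$ be the forward difference operator. For a point $z_J$ with $s$ ones and $s'$ zeros, put

$$\Gamma(z_J)=\Big(1-\frac\theta{1-\theta}\Delta\Big)^{s'}G(s).$$

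Expanding the indicator of each point $z_J$ yields $\mathcal L(q_Q)=\|Q\|\,\mathbb E_\nu[\operatorname{sign}(\psi)\,\Gamma]$.

Let $s_0=\sum_{j\in J}m_j$ and $g_Q=G(s_0)$. By (6), $\Xi+s_0$ has mean $M$ and variance at most $M$. Lemma 3 and Jensen's inequality give $g_Q\ge c$.

We have $|s-s_0|\le X$, $\ s'\theta\le CD+X$, and $|\Delta^nG|\le\min\{2^n,Cn!\,N^{-n/2}\}$. The binomial expansion therefore gives $|\Gamma|\le e^{C_2(D+X)}$ everywhere. By (11), for a large constant $C_3$, the event $X>C_3D$ contributes at most $2e^{-D}$ to $\mathbb E_\nu|\Gamma-g_Q|$. Outside that event, the same expansion gives

$$|\Gamma-g_Q|\le C\sum_{n\ge1}(CD/\sqrt N)^n=o(1).\qquad\square$$

**Lemma 6.** *If $\|Q\|>0$ and $\|Q\|\ge p^{-2}\|Q'\|$ for every cluster $Q'$, then $\nu(\psi<0)\le1/5$.*

**Proof of Lemma 6.** We choose $z_{J^c}$ so that $q_Q$ dominates the other clusters for most $z_J$.

Let $\sigma_j=\sigma(\alpha_j,\theta)$ be given by Lemma 2. Consider the points $\xi\in[0,1]^{J^c}$ satisfying

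$$\sum_{j\notin J}(\bar\alpha^h_j-\alpha_j)(\xi_j-\sigma_j)=0\qquad(h\notin Q).$$

A vertex of this nonempty polytope has at most $k$ fractional coordinates. Round them up to obtain $z_{J^c}$. Each displayed sum is then at most $ka_*$.

Fix $h$ in another cluster $Q'$. Put $\beta=\bar\alpha^h$ and $\theta'=\theta_{Q'}$, and let $t,K$ be as in (3). Note that $|t|\le C\ell$. Draw $z_J$ from $\nu$ and set

$$\Omega_h=\|Q\|\,F_{\beta,\theta'}(z)/|q_Q(z)|.$$

Let $S_j\ge0$ be the quantity in Lemma 2 for $a=\alpha_j$ and $a'=\beta_j$. From (3), (6) and (9),

$$\ln\Omega_h\le Ck\ell-N(K+t)-\sum_{j\notin J}S_j+\sum_{j\in J}u_j-\ln\nu(z_J),\tag{12}$$

where

$$u_j=\beta_jz_j\ln R-f(\beta_j,\theta')+\ln P_{0,\theta}(z_j)-m_jK.$$

Put $\eta=1/(k\ell^2)$. There are two cases.

(i) Suppose $|t|\ge\eta$. From $K\ge-t$ and $f(\beta_j,\theta')\ge\max\{0,\ln(\theta'R^{\beta_j})\}$, we get $u_j\le(m_j-z_j)t$. Hence $\sum_{j\in J}u_j\le C\ell X$.

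By (11), $X\le CD$ with probability at least $19/20$. The points satisfying this are within Hamming distance $2CD$ of each other, so there are at most $(p+1)^{2CD}$ of them. After enlarging $C$, both $X\le CD$ and $\nu(z_J)\ge p^{-CD}$ therefore hold with probability at least $9/10$. This event does not depend on $h$. On it, (3) and (12) give

$$\ln\Omega_h\le CD\ell-cN\eta^2=Ck^4\ell^4-ck^7\ell^5.$$

(ii) Suppose $|t|<\eta$. Put

$$d_1=d^{J^c}_\theta(\alpha,\beta),\qquad d_2=\min_{i\in Q}d^J_\theta(\bar\alpha^i,\beta).$$

Truncation moves an exponent by at most one in $d_\theta$. So (8) gives $d_1+d_2\ge L/2-2$ and $d^J_\theta(\alpha,\beta)\le2D+1+d_2$.

Lemma 2 gives $\sum_{j\notin J}S_j\ge c\delta d_1$. Convexity of $f$ in $\ln\theta$ gives

$$u_j\le\ln P_{\beta,\theta}(z_j)+(m_j-m(\beta_j,\theta))\,t.$$

By (10) and the second inequality in (2),

$$\mathbb E_\nu\sqrt{P_{\beta,\theta}(z_J)/\nu(z_J)}\le p^{Ck^3}\sum_{i\in Q}\sum_{z_J}\sqrt{P_{\beta,\theta}(z_J)\bar P_i(z_J)}\le p^{Ck^3}e^{-cd_2}.$$

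By Markov's inequality, except with probability $1/(10k)$, (12) now gives

$$\ln\Omega_h\le Ck^3\ell-c\delta d_1-cd_2+\eta(2D+1+d_2)\le Ck^3\ell-ck^3\ell^2.$$

Combining the cases, with probability at least $4/5$ we have $\Omega_h\le e^{-ck^3\ell^2}$ for every $h\notin Q$. On this event, (10) implies

$$\sum_{Q'\ne Q}|q_{Q'}(z)|\le kp^{Ck^3+2}e^{-ck^3\ell^2}|q_Q(z)|<|q_Q(z)|.$$

Since $q(z)\ge0$, it follows that $\psi(z_J)>0$. □

### 3.4. The Optimal Exponent

**Theorem 3.** *Let $1<r'<R$. There is $C=C(R,r')$ such that, for all $p\ge2$, $k\ge3$ and $v\in[1,r']^p$,*

$$\ln V_k(v)\le C(k\ln p)^{9(1-\gamma)}p^\gamma.$$

*In particular, for fixed $1<r\le r'<R$ and $3\le k\le p^{o(1)}$, we have $V_k(v)=\exp(p^{\gamma+o(1)})$ uniformly on $[r,r']^p$.*

**Proof of Theorem 3.** Choose $\theta_*<1$ with $1+(R-1)\theta_*>r'$, and put $\hat\theta=(N/p)^{1-\gamma}$. If $p$ is bounded or $\hat\theta>\theta_*$, the claim follows from $V_k(v)\le R^p$. Otherwise the preceding lemmas apply.

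Let $q\ge0$ have at most $k$ terms, and let $\Theta$ be the largest of the numbers $\|Q\|$. If $\Theta=0$, then $\mathcal L(q)=0$. Otherwise, by Lemmas 5 and 6, each cluster with $\|Q\|\ge\Theta/p^2$ contributes at least $c\|Q\|$ to $\mathcal L(q)$. The other clusters contribute at least $-2k\Theta/p^2$ in total. Since $k\le p$, we get $\mathcal L(q)>0$. As $\mathcal L(1)=\omega_0=1$, the functional is $k$-admissible.

Apply (5) at $\hat\theta$. Since $\hat\theta\ge1/p$, we have $\hat\theta^{-\kappa}\le e^{C_0}\hat\theta^{-\kappa_0}$. For every set $T$,

$$\ln\mathcal L(y_T)\le H(\hat\theta)+p(R-1)\hat\theta\le CN\hat\theta^{-\kappa_0}+Cp\hat\theta\le CN^{1-\gamma}p^\gamma.$$

Finally, $\omega_1\ge\theta_*e^{-C/N}$, so the common value $r''=\mathcal L(y_j)$ is at least $r'$. Substituting $1$ for some variables before applying $\mathcal L$ preserves admissibility and the last bound. The resulting functionals have means at all vertices of $[1,r'']^p$. A convex combination of them has mean $v$. □

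**Remark 1.** At the points of $[1,r']^p$, a bound of size $e^{\Omega(p)}$ therefore requires $k=\Omega(p^{1/9}/\ln p)$. Products of $o(\ln p)$ bound constraints on arbitrary monomials cannot improve the exponent $\gamma$.

## 4. An Example

For even $p$, consider

$$(LMP_p):\quad\min\ \prod_{j=1}^px_j\quad\text{s.t.}\quad\sum_{j=1}^px_j\ge\frac{p(R+1)}2,\qquad1\le x_j\le R.$$

Here $y=x$ and the initial box is $Y$. By (1), the optimal value is $R^{p/2}$. It is attained at the $\binom p{p/2}$ vertices with half of their coordinates equal to $R$. The logarithmic secant relaxation used in [2] therefore certifies the optimum with one linear program.

The *$k$-term bound* of a box $Y'\subseteq Y$ is the infimum of $\mathcal L(y_1\cdots y_p)$ over functionals that are $k$-admissible on $Y'$ and whose mean $(\mathcal L(y_j))_j$ is feasible.

**Theorem 4.** *Fix $R>1$ and let $k=o(p^{1/9}/\ln p)$. Suppose that a family of boxes in $Y$ covers the optimal vertices of $(LMP_p)$, and that all their $k$-term bounds are at least $R^{p/2}e^{-o(p)}$. Then the family has at least $2^{p-o(p)}$ members.*

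**Proof of Theorem 4.** Fix $0<\varepsilon<1/4$ and put $h=\lceil\varepsilon p\rceil$. Take a box of the family that contains an optimal vertex $v$. Call a coordinate *free* if its interval is all of $[1,R]$.

Suppose $v$ has $h$ free coordinates equal to $1$ and $h$ equal to $R$. On these $2h$ coordinates, use a functional given by Theorem 3 at the centre. Fix the others as in $v$. The result is admissible on the box and has a feasible mean. Its value is at most $R^{p/2-h}e^{o(p)}$, a contradiction for large $p$.

So one of the values $1,R$ occurs on fewer than $h$ free coordinates of $v$. All optimal vertices in the box agree on the other coordinates. The box therefore contains at most $\binom ph$ of them, and the family has at least $\binom p{p/2}/\binom ph$ members. Let $p\to\infty$ and then $\varepsilon\to0$. □

**Remark 2.** Theorem 4 allows any branching points and any reduction of the factor intervals that retains optimal solutions. The algorithm of [4] also uses the incumbent to reduce the upper bounds of partial products. The conclusion holds for that algorithm too, for every tolerance at most $R^{p/2}/2$, as follows.

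In the proof above, set the $2h$ chosen coordinates to $(R+1)/2$. Suppose a partial product contains $s$ chosen factors and its other factors have product $\Pi$. Give it the value $\Pi(1+s(R-1)/2)$. Its lower bound is at most $\Pi$. Since optimal solutions are retained, its upper bound is at least $\Pi R^{\min\{s,h\}}$, which is at least $\Pi(1+s(R-1))$ for large $p$.

When the next factor is a chosen one, the argument of the affine underestimator is the midpoint of $(\Pi,R)$ and $(\Pi(1+s(R-1)),1)$. Both points lie in its rectangle, so its value is at most $\Pi(1+(s+1)(R-1)/2)$, as required. For any other factor the product equation holds exactly. The relaxation thus has value at most $R^{p/2-h}(1+h(R-1))$, and the same count applies.

Table 1 compares the relaxations before any branching.

**Table 1.** Values at the centre of $Y$ for even $p$.

| Relaxation | Value |
|---|---|
| Partial products of [4] | at most $1+(R-1)p/2$ |
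| All square-free monomials, $k$ terms | at most $(1+(R-1)p/2)^{2^k}$ |
| All monomials, $3\le k\le p^{o(1)}$ | $\exp(p^{\gamma+o(1)})$ |
| Tangent plane to the right side of (1), $k=p+2$ | $R^{p/2}$ |

## 5. Conclusions

At points bounded away from the boundary of $[1,R]^p$, monomial relaxations with $3\le k\le p^{o(1)}$ terms have the exact growth exponent $\ln2/\ln(R+1)$. For $R=2$ it is $\log_32\approx0.631$. Tangents and secants of squares attain this exponent, and higher powers do not improve it.

The upper bound concerns monomials in the factors and inequalities valid on the whole box. It does not cover logarithms or sums as auxiliary variables, or products with the rows of $Ax\le b$.

Two questions remain open. The first is whether polynomially many monomials can attain the exponent $\gamma$. The second is where, between $p^{1/9}/\ln p$ and $p+2$, the number of terms first permits an exponential bound.
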